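# A short primal proof of the error bound characterization of Guignard's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a consistent system of finitely many differentiable convex inequalities in a Banach space. Barbara and Jourani proved that Guignard's condition at every feasible point is equivalent to the local error bound and to a bounded error bound with linear growth. Unless all the constraints vanish identically, it is also equivalent to an explicit estimate in terms of Slater points of subsystems. We give a short proof of this theorem, with the same constants. We repair a point for each strictly feasible subsystem and observe that the convex hull of the repaired points meets every linearization of the system at a feasible point. Ekeland's principle then gives the estimate. No multiplier estimate, subdifferential calculus or Carathéodory reduction is needed.

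**Keywords.** Error bound, Guignard's condition, Abadie's condition, Slater point, Tangent cone.

**MSC.** 49J52, 90C25, 90C31

## 1 Introduction

Let $X$ be a real Banach space and consider the convex program

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0,$$

whose feasible set $S=\{x\in X: g(x)\le0\}$ is assumed nonempty throughout. For continuous $f$, a point $z\in S$ is optimal exactly when $0\in\partial f(z)+N(S,z)$. To obtain Lagrange multipliers, one has to express the normal cone through the constraints.

Suppose that $g=\max_{1\le i\le p}g_i$, with each $g_i:X\to\mathbb R$ convex and differentiable, and put $I(z)=\{i:g_i(z)=0\}$. The required expression is

$$N(S,z)=\Big\{\sum_{i\in I(z)}\mu_i\nabla g_i(z):\ \mu_i\ge0\Big\},\tag{1}$$

an empty sum being $0$. Following [2], we call (1) *Guignard's condition* at $z$. Its primal form is *Abadie's condition*

$$T(S,z)=\{h\in X:\ \langle\nabla g_i(z),h\rangle\le0\ \ \forall i\in I(z)\}.\tag{2}$$

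**Definition 1.1 (Error bounds).** Write $g_+=\max(g,0)$. The system $g(x)\le0$ has a *local*, *bounded* or *global error bound* if an inequality $d(x,S)\le\alpha g_+(x)$ holds, respectively, near each point where $g=0$, on each ball, or on all of $X$. The constant $\alpha$ may depend on the point or on the ball.

Hoffman [5] proved the global bound for linear systems, and Robinson [9] proved the bounded one under Slater's condition. For differentiable convex systems in $\mathbb R^n$, Li [6] showed that an error bound near a point is equivalent to Abadie's condition at all nearby feasible points. Ngai and Théra [7] studied this equivalence in Banach spaces. Burke and Deng [3] treated cone inclusions by combining Abadie's condition with a uniform bound on multipliers. Barbara and Jourani [2, Theorem 4.1] obtained the quantitative Banach space statement reproduced below as Theorem 3.1.

Our aim is to simplify the proof of that statement. The argument in [2] starts from a subgradient of $d(\cdot,S)$ and approximates it by normal vectors, using Ekeland's principle on $X\times S$ and a sum rule. It then expands these vectors in the active gradients, extracts linearly independent subfamilies, and passes to the limit along the resulting sequences.

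We replace this construction by one observation: *the linearized constraints violated by a point $y$ always form a strictly feasible subsystem*. To see it, move from the point of linearization directly away from $y$. Minimizing the largest residual over a polytope does the rest. Duality enters the proof of Theorem 3.1 only through the textbook equivalence of (1) and (2).

The other ingredients are known, and we prove them where they are used.

- Step 1 below is Robinson's segment argument [9].
- Step 3 is a form of the approximate projection lemma of Wei, Yao and Zheng [10, Lemma 2.1].
- Strictly feasible subsystems appear in [2] and, for linear systems, in Peña, Vera and Zuluaga [8].
- Descent on the largest residual is a familiar device for Hoffman's bound; see Azé and Corvellec [1].

The contribution here is Step 2, which we have not seen elsewhere.

Section 2 recalls the standard facts used. Section 3 proves the theorem. Section 4 is a supplement on the nondifferentiable special cases of [2], in which $S$ is polyhedral.

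## 2 Preliminaries

For a closed convex set $S$ and $z\in S$, the tangent cone is $T(S,z)=\operatorname{cl}(\mathbb R_+(S-z))$, and the normal cone $N(S,z)\subset X^*$ is its negative polar.

Differentiability is meant in the sense of Gâteaux, with $\nabla g_i(z)\in X^*$. A differentiable convex function is the supremum of its affine tangents, so $S$ is closed.

Conditions (1) and (2) are equivalent. Indeed, taking polars in (1) gives (2) by the bipolar theorem, and taking polars in (2) gives (1) by Farkas' lemma.

**Ekeland's principle [4].** *Let $S\subset X$ be closed, let $f:S\to\mathbb R$ be continuous and bounded below, and let $u\in S$ and $\varepsilon>0$. Then there is $z\in S$ such that $f(z)\le f(u)$ and*

$$f(z)\le f(y)+\varepsilon\|y-z\|\qquad\forall y\in S.$$

## 3 Guignard's condition and error bounds for differentiable systems

For a nonempty set $J\subset\{1,\dots,p\}$, put $g_J=\max_{i\in J}g_i$ and $g_J^+=\max(g_J,0)$. A *Slater point* of $J$ is a point where $g_J<0$. Let $\mathcal I$ be the family of those $J$ that have a Slater point.

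**Theorem 3.1 (Barbara and Jourani).** *Let $g_1,\dots,g_p$ be differentiable convex functions on a Banach space $X$, not all identically zero, and suppose that $S\neq\emptyset$. The following are equivalent.*

*i) Guignard's condition (1) holds at every $z\in S$.*

*ii) $\mathcal I\ne\emptyset$, and there are Slater points $(x_J)_{J\in\mathcal I}$ such that*

$$d(x,S)\le g_+(x)\max_{J\in\mathcal I}\frac{\|x-x_J\|}{g_J^+(x)-g_J(x_J)}\qquad\forall x\in X.\tag{3}$$

*iii) There is $c>0$ such that $d(x,S)\le c(r+1)g_+(x)$ whenever $r>0$ and $\|x\|\le r$.*

*iv) The system has a local error bound.*

*Under these conditions, (3) holds for every choice of the Slater points.*

The exclusion of $g_1=\dots=g_p=0$ is implicit in [2]. In that case i), iii) and iv) are trivially true, but $\mathcal I$ is empty.

The proof uses one elementary lemma.

**Lemma 3.1.** *Let $C\subset X$ be nonempty, compact and convex, and consider finitely many inequalities $\ell_i\le0$, with $\ell_i$ continuous and affine. Suppose that for each $y\in C$, some $y'\in C$ satisfies all the inequalities that $y$ violates. Then some point of $C$ satisfies all the inequalities.*

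**Proof.** We may assume that there is at least one inequality. Let $y$ minimize $\max_i\ell_i$ over $C$, and suppose that the minimum value $m$ is positive. Put $y_t=(1-t)y+ty'$ with $0<t<1$.

If $\ell_i(y)>0$, then $\ell_i(y')\le0$, so $\ell_i(y_t)\le(1-t)m<m$. If $\ell_i(y)\le0$, then $\ell_i(y_t)<m$ for small $t$ by continuity. This contradicts the minimality of $m$. $\square$

**Proof of Theorem 3.1.**

*ii) $\Rightarrow$ iii).* Take $c=\max_{J\in\mathcal I}\max(1,\|x_J\|)/|g_J(x_J)|$.

*iii) $\Rightarrow$ iv).* Every point has a bounded neighbourhood.

*iv) $\Rightarrow$ i).* We check (2) at $z\in S$. The inclusion $\subset$ follows from $\langle\nabla g_i(z),y-z\rangle\le g_i(y)\le0$ for $y\in S$ and $i\in I(z)$.

Conversely, let $h$ belong to the right-hand side of (2). Then $g_+(z+th)=o(t)$ as $t\downarrow0$. If $g(z)=0$, iv) gives $d(z+th,S)=o(t)$. If $g(z)<0$, then $z+th\in S$ for small $t$. In both cases $h\in T(S,z)$.

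*i) $\Rightarrow$ ii).* Fix $x\in X$ and arbitrary Slater points $(x_J)_{J\in\mathcal I}$.

**Step 1: Repairing $x$ for each subsystem.** For $J\in\mathcal I$, set

$$y_J=x+\frac{g_J^+(x)}{g_J^+(x)-g_J(x_J)}\,(x_J-x).$$

This point lies on the segment $[x,x_J]$, and convexity gives $g_J(y_J)\le0$. Put

$$C=\operatorname{co}\big(\{x\}\cup\{y_J:J\in\mathcal I\}\big),\qquad\rho=\max_{y\in C}\|x-y\|.$$

The polytope $C$ is compact, and $\rho$ is attained at a vertex. Since $g_J^+\le g_+$, the number $\rho$ is at most the right-hand side of (3) when $\mathcal I\neq\emptyset$. It is $0$ when $\mathcal I=\emptyset$. We shall prove that $d(x,S)\le\rho$.

**Step 2: $C$ meets $z+T(S,z)$ for every $z\in S$.** For $i\in I(z)$, let $\ell_i(y)=\langle\nabla g_i(z),y-z\rangle$. Convexity gives $\ell_i\le g_i$. By (2), the set $z+T(S,z)$ is defined by the inequalities $\ell_i\le0$.

Let $y\in C$, and suppose that $J=\{i\in I(z):\ell_i(y)>0\}$ is nonempty. For all $i\in J$ and small $t>0$,

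$$g_i\big(z-t(y-z)\big)=-t\,\ell_i(y)+o(t)<0.$$

Hence $J\in\mathcal I$, and the point $y_J\in C$ satisfies $\ell_i(y_J)\le g_i(y_J)\le0$ for all $i\in J$. Lemma 3.1 now gives the claim.

**Step 3: Conclusion.** Let $0<\varepsilon<1$. Ekeland's principle, applied to $\|x-\cdot\|$ on $S$, gives a point $z\in S$ that minimizes

$$\varphi(y)=\|x-y\|+\varepsilon\|y-z\|$$

over $S$. Since $\varphi$ and $S$ are convex, $z$ also minimizes $\varphi$ over $z+\mathbb R_+(S-z)$. By continuity, it minimizes $\varphi$ over $z+T(S,z)$. Step 2 provides a point $y\in C$ in this last set, so

$$\|x-z\|=\varphi(z)\le\varphi(y)\le\rho+\varepsilon\big(\rho+\|x-z\|\big).$$

Thus $(1-\varepsilon)\,d(x,S)\le(1+\varepsilon)\rho$. Letting $\varepsilon\to0$ gives $d(x,S)\le\rho$.

Finally, if $\mathcal I$ were empty, each $g_i$ would be nonnegative, while $\rho=0$ for every $x$ would give $S=X$. All the $g_i$ would then vanish identically, which is excluded. So $\mathcal I\ne\emptyset$ and (3) holds. $\square$

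**Remark 3.1.** Steps 2 and 3 use only that $g_J(y_J)\le0$. Since $S\subset\{g_J\le0\}$, they show that, under i),

$$d(x,S)=\max_{J\in\mathcal I}d\big(x,\{g_J\le0\}\big)\qquad\forall x\in X.$$

**Remark 3.2.** The proof is local. Starting Ekeland's principle at $\bar x\in S$ gives $\|z-\bar x\|\le2\|x-\bar x\|$, and Step 2 is needed only at this $z$. So if (1) holds at the points of $S$ within distance $2\delta$ of $\bar x$, then $d(x,S)\le\rho$ whenever $\|x-\bar x\|\le\delta$. This recovers the sufficiency part of Li's local theorem [6], in any Banach space.

## 4 Nondifferentiable systems: the polyhedral special cases

Barbara and Jourani also consider nondifferentiable $g$ in two situations: $S$ is a polyhedron, or $g$ is positively homogeneous and $S$ spans a subspace of dimension at most two. In the second situation $S$ is a closed convex cone in a space of dimension at most two, so it is polyhedral in its span. Both situations are therefore covered by the next statement, in which Guignard's condition takes the form [2, (7)].

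**Theorem 4.1.** *Let $g:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Suppose that $S$ is nonempty and*

$$S=\{x\in L:\langle a_j,x\rangle\le b_j,\ j=1,\dots,m\},$$

*where $L$ is a closed affine subspace and $a_j\in X^*$. Then the global error bound holds if and only if $N(S,z)=\mathbb R_+\partial g_+(z)$ for every $z\in S$.*

**Proof.** The inclusion $\partial g_+(z)\subset N(S,z)$ always holds. The condition therefore says that, for each $z\in S$ and $x^*\in N(S,z)$, there is $\beta>0$ such that

$$\langle x^*,x-z\rangle\le\beta g_+(x)\qquad\forall x\in X.\tag{4}$$

A global error bound implies (4), because $\langle x^*,x-z\rangle\le\|x^*\|\,d(x,S)$.

Conversely, assume (4), and translate so that $0\in S$. Discard the inequalities that are tight at no point of $S$. This does not enlarge $S$: on the segment from $0$ to a new point, the last point of $S$ would make a discarded inequality tight.

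Each remaining $a_j$ is normal to $S$ at a point where its inequality is tight. Hence (4) bounds every $\langle a_j,x\rangle-b_j$ by a fixed multiple of $g_+(x)$.

Next, (4) at $z=0$ shows that the functionals $x^*\mapsto\langle x^*,x\rangle/g(x)$, for $0<g(x)<\infty$, are pointwise bounded on $L^\perp$. The uniform boundedness principle bounds

$$d(x,L)=\sup\{\langle x^*,x\rangle:x^*\in L^\perp,\ \|x^*\|\le1\}$$

by a fixed multiple of $g_+(x)$. So there is a constant $\kappa$ such that each $x$ with $0<g(x)<\infty$ lies within $t:=\kappa g(x)$ of a point $x'\in L$ satisfying $\langle a_j,x'\rangle-b_j\le t$ for all $j$.

For each nonempty $J$ for which it is possible, fix $h_J\in L$, independently of $x$, with $\langle a_j,h_J\rangle\le-1$ for all $j\in J$. Let $C$ be the convex hull of $x'$ and the points $x'+th_J$.

If $J\neq\emptyset$ is the set of inequalities violated by some $y\in C$, then $\langle a_j,y\rangle>b_j\ge0$ for $j\in J$. A large multiple of $-y$ shows that $h_J$ is defined, and $x'+th_J$ satisfies the inequalities in $J$. By Lemma 3.1, $C$ meets $S$. Therefore

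$$d(x,S)\le\kappa\big(1+\max_J\|h_J\|\big)\,g_+(x),$$

with an empty maximum read as $0$. $\square$

**Remark 4.1.** The statement of [2, Theorem 5.1] asks for Guignard's condition at some point, but its proof uses the condition at several points, and one point is not enough. For $g(x)=\max\{x-1,\min(x,0)^2\}$ on $\mathbb R$, we have $S=[0,1]$ and the condition holds at $1$, yet no error bound holds near $0$.
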